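# A Dichotomy for Languages for Interpretability and Model Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Declarative languages let an auditor ask questions about one or several classifiers in first-order logic. Their complexity has mostly been studied one class of models at a time. For the language with model comparison, we settle it for all classes closed under renaming features.

Call two features *twins* if exchanging their values never changes a prediction, and let $\tau$ be the number of classes of twins. We prove that one fixed query, posed over three suitably renamed copies of **any** Boolean model, simulates every circuit with at most $\tau^{1/3}/11$ nodes. Conversely, every query is easy when $\tau$ is small and the twins are known, even with counting. Hence, if satisfiability needs circuits of size $2^{m^{\Omega(1)}}$, the language can be evaluated in quasi-polynomial time exactly when $\tau$ is polylogarithmic and twins can be recognized in quasi-polynomial time. The same threshold governs compilation into decision diagrams, unconditionally. Three copies are needed in general. Two suffice if queries can compare cardinalities, and one suffices if they can see the order of the features.

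## 1 Introduction

An audit of a classifier rarely consists of one question. Each answer suggests the next, and many questions concern several models, such as a deployed one and its candidate replacements. Barceló, Pérez and Subercaseaux [5] proposed to support this process with a query language: first-order logic over the partial instances of a model, now called FOIL [1]. They also proposed extensions for counting, model comparison and Hamming weights, and left their complexity open.

The hope behind this program is that interpretable models are those on which queries can be answered efficiently [4, 5]. The evidence so far concerns particular classes. Existential queries are easy on decision trees and perceptrons [5]. The whole single-model language is easy on complete ordered decision diagrams of bounded width [1]. On decision trees it is NP-hard [1], and in fact hard for every level of the polynomial hierarchy, which has motivated restricted languages [2, 3]. These results leave open whether some other kind of model would support the unrestricted language. We therefore ask:

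> *On which classes of models can every query be answered efficiently?*

Consider a bank that is choosing among models for loan applications. An auditor may ask whether some applicant with a given profile $\boldsymbol u$ is accepted by the first model and rejected by the second:

$$\exists \boldsymbol x\,\big(\boldsymbol u\subseteq \boldsymbol x\wedge \mathrm{Pos}_1(\boldsymbol x)\wedge\neg \mathrm{Pos}_2(\boldsymbol x)\big).$$

Suppose each model is a scorecard that counts favorable indicators, counts risk flags, and decides from the two totals. Features in the same group are then interchangeable. Only polynomially many kinds of applicants exist, and any fixed query can be answered by going through them.

We show that, once models can be compared, this is essentially the only way for the language to be tractable. Let $\tau(\mathcal M)$ be the number of groups of interchangeable features of $\mathcal M$.

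- **Universality.** Three renamed copies of any model $\mathcal M$ simulate all circuits of size up to $\tau(\mathcal M)^{1/3}/11$, through a query that does not depend on $\mathcal M$. More copies raise the exponent to $1-\varepsilon$ (Theorem 1).
- **Classification.** Under a standard hardness assumption, the language is quasi-polynomial on a class exactly when $\tau$ is polylogarithmic and one specific query is quasi-polynomial (Theorem 3). Polynomial time forces $\tau(\mathcal M)\le(\log|\mathcal M|)^{1+o(1)}$, and this exponent is optimal (Theorem 4).
- **Polynomial time.** For succinct classes closed under fixing and merging features, either all models are bounded counters or the language is hard for every level of the polynomial hierarchy (Theorem 5).
- **Compilation.** The answers to all queries have quasi-polynomial decision diagrams exactly when $\tau$ is polylogarithmic. This needs no assumption (Theorem 6).

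The idea of overlaying permuted copies of a structure to define arbitrary bijections comes from Shelah's classification of second-order quantifiers [16], its finite versions [9, 17], and work of Braunfeld and Laskowski [6]. Those results concern relations of fixed arity, and their formulas depend on the arity. A classifier has no such bound. Two features may differ in their effect only on one assignment to all the other features, and different pairs may need unrelated assignments. Our main technical contribution is a way to expose polynomially many of these differences with a single formula (Section 3).

Interchangeable variables go back to Shannon [15], and their analogue for graphs is neighborhood diversity [14]. Our upper bound uses the counting technique that is standard for such parameters; the case of queries that never mention a model is in [3]. Polylogarithmic thresholds for monadic second-order logic on graphs appear in [10, 13].

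## 2 Models and Logical Structures

**Models and instances.** A *model* of dimension $n$ is a function $\mathcal M:\{0,1\}^n\to\{0,1\}$. Its set of features is $V=\{1,\dots,n\}$. We identify an instance with the set of features that have value 1, and write $X+i$, $X-i$ and $X\triangle i$ for adding, removing and flipping feature $i$. For a permutation $\pi$ of $V$, the *renaming* $\mathcal M^\pi$ is given by $\mathcal M^\pi(\pi X)=\mathcal M(X)$.

A *class of models* is a set of representations of models. We assume that the size $|\mathcal M|$ is at least $n$ and that $\mathcal M(X)$ is computable in polynomial time. A class is *closed under renaming* if, for every member $\mathcal M$, each $\mathcal M^\pi$ has a representation in the class of size $|\mathcal M|^{O(1)}$. This holds for trees, decision diagrams, perceptrons and neural networks.

**The languages.** Models $\mathcal M_1,\dots,\mathcal M_\ell$ of dimension $n$ determine a structure whose universe is the set $\{0,1,\bot\}^n$ of *partial instances*. The relation $\boldsymbol x\subseteq\boldsymbol y$ holds when $\boldsymbol y$ agrees with $\boldsymbol x$ wherever $\boldsymbol x$ is not $\bot$. The predicate $\mathrm{Pos}_i$ holds of the full instances accepted by $\mathcal M_i$. We write $\mathrm{FOIL}_\ell$ for first-order logic over this structure. A *query* is a formula, and the values of its free variables are its *parameters*.

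We consider three additions.

- *Cardinality:* $\boldsymbol x\preceq\boldsymbol y$ holds if $\boldsymbol x$ has at most as many defined features as $\boldsymbol y$ [3].
- *Counting:* the formula $\#\bar{\boldsymbol y}.\varphi\le\#\bar{\boldsymbol z}.\psi$ compares the numbers of tuples satisfying two formulas.
- *Order:* $\boldsymbol x\lhd\boldsymbol y$ holds if each has exactly one defined feature, and that of $\boldsymbol x$ comes first.

We write $\mathrm{FOIL}_\ell[\preceq]$ and $\mathrm{FOIL}_\ell[\lhd]$ for the corresponding extensions. The language $\mathrm{FOIL}^*$ allows any number of models, cardinality and counting, but not order. With parameters it defines Hamming weights and pointwise differences of instances, so it covers the extensions proposed in [5].

For a fixed query $\varphi$ and class $\mathcal C$ we study the following problem.

| | |
|---|---|
| Problem: | $\mathrm{EVALUATION}(\varphi,\mathcal C)$ |
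| Input: | Models $\mathcal M_1,\dots,\mathcal M_\ell\in\mathcal C$ of equal dimension, and parameters for $\varphi$ |
| Output: | Whether $\varphi$ holds |

*Quasi-polynomial* in $N$ means $2^{(\log N)^{O(1)}}$.

**Remark (set notation).** Take the all-ones instance $\mathbf 1$ as a parameter. The partial instances $X\subseteq\mathbf 1$ correspond to sets of features, and singletons correspond to features. Acceptance of the set $X$ by $\mathcal M_i$ is expressed by

$$\exists \boldsymbol y\,\big(\mathrm{Pos}_i(\boldsymbol y)\wedge\forall \boldsymbol u\subseteq\mathbf 1\,(\boldsymbol u\subseteq \boldsymbol y\leftrightarrow \boldsymbol u\subseteq X)\big).$$

We may therefore write queries in monadic second-order logic (MSO) over $V$, with atoms $\mathcal M_i(X)$. We do so throughout.

## 3 Selected queries about features

We begin with the query that turns out to control all the others.

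**Definition 1 (Twins and types).** *Features $i,j$ are* twins *in $\mathcal M$ if the transposition $(i\ j)$ leaves $\mathcal M$ unchanged. This is an equivalence relation, because $(i\ j)=(i\ r)(j\ r)(i\ r)$. Its classes are the* types *of $\mathcal M$, and $\tau(\mathcal M)$ is their number.*

The relation is defined by

$$\mathrm{Twin}(i,j)\equiv\forall Z\,\big(i,j\notin Z\rightarrow(\mathcal M(Z+i)\leftrightarrow\mathcal M(Z+j))\big).$$

**Example 1.** A majority vote has one type, and the scorecard of the introduction has at most two. A *pair model* splits the features into pairs and accepts when both features of some pair are present. It has $n/2$ types. □

Knowing that two features are not twins does not let a query recognize them in a renamed copy of the model. For that we need descriptions that survive renaming. We will move only the features in a set $K$, and describe each of them in terms of the features outside $K$.

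For $S,C\subseteq V$, let $\mathcal M|_{S,C}$ be the model on the features $S$ obtained by fixing the others as in $C$. That is, $\mathcal M|_{S,C}(Y)=\mathcal M(Y\cup(C\setminus S))$ for $Y\subseteq S$.

**Definition 2 (Signatures).** *Let $K,C\subseteq V$ and $i\in K$. The* flip signature *and the* swap signature *of $i$ are*

$$\alpha^{\mathcal M}_{K,C}(i)=\big\{Z\subseteq V\setminus K:\ \mathcal M\big((Z\cup(C\cap K))\triangle i\big)=1\big\},$$

$$\beta^{\mathcal M}_{K}(i)=\big\{(Z,r):\ Z\subseteq V\setminus K,\ r\in V\setminus K,\ i\text{ and }r\text{ are twins in }\mathcal M|_{K+r,Z}\big\}.$$

The flip signature records the effect of changing $i$ while the rest of $K$ is frozen. The swap signature records, for each context outside $K$, which outside features can stand in for $i$. Membership in either is definable with parameters $K$ and $C$. For the second, the formula is

$$\forall Y\subseteq K-i\ \ \Big(\mathcal M\big(((Z-r)\cup Y)+i\big)\leftrightarrow\mathcal M\big(((Z-r)\cup Y)+r\big)\Big).$$

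Equality of two signatures is therefore definable, even when they are taken in different models.

**Lemma 1.** *If $\pi$ fixes every feature outside $K$, then $\alpha^{\mathcal M^\pi}_{K,\pi C}(\pi i)=\alpha^{\mathcal M}_{K,C}(i)$ and $\beta^{\mathcal M^\pi}_{K}(\pi i)=\beta^{\mathcal M}_{K}(i)$ for all $i\in K$.*

The next lemma is the core of the paper. It says that the two kinds of signature cannot both be uninformative.

**Lemma 2.** *Let $\tau=\tau(\mathcal M)$, and let $a$ be the largest number of distinct values taken by $\alpha_{K,C}$, over all $K$ and $C$. For every $k$ with $3\le k\le\tau$, there is a set $K$ of $k$ features such that $\beta_K$ is constant on at most a fraction*

$$\frac{2a}{\tau-k+1}$$

*of the three-element subsets of $K$.*

*Proof sketch.* Choose $K$ at random among representatives of the types. Two features $i,j\in K$ are separated in some context. If flip signatures take few values, then in that context almost every third feature $l$ has a stand-in $r$ outside $K$. If $i,j,l$ had the same swap signature, $r$ would also stand in for both $i$ and $j$. They would then be twins in the context that separates them. □

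**Lemma 3 (Naming).** *If $\tau(\mathcal M)\ge 9m^3$, there are sets $D\subseteq K$ and $C$, with $|D|=m$, such that $\alpha_{K,C}$ or $\beta_K$ is injective on $D$.*

Full proofs of all statements are in the appendix.

## 4 Complexity Results

Our circuits have NAND gates of fan-in at most two. The *size* of a circuit is its number of nodes, including inputs. A query $U(X)$, which may have further parameters, *simulates* a circuit $N$ on a tuple of models if the following holds: the inputs of $N$ can be identified with a set $I$ of features, and the parameters can be chosen, so that for all $X\subseteq I$ the query $U(X)$ is true exactly when $N$ accepts $X$.

**Theorem 1 (Universality).** *For each row of the table there are a query $U$ in the given language and a constant $\gamma>0$ with the following property. For every model $\mathcal M$ and every circuit $N$ of size at most $\gamma\,\tau(\mathcal M)^e$, the query $U$ simulates $N$ on some tuple of renamings of $\mathcal M$.*

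| | Language | Exponent $e$ |
|---|---|---|
| (a) | $\mathrm{FOIL}_3$ | $1/3$ |
| (b) | $\mathrm{FOIL}_2[\preceq]$ | $1/6$ |
| (c) | $\mathrm{FOIL}_1[\lhd]$ | $1/3$ |
| (d) | $\mathrm{FOIL}_\ell$, where $0<\varepsilon<1$ and $\ell=3\lceil 8/\varepsilon\rceil$ | $1-\varepsilon$ |

*In row (a) one can take $\gamma=1/11$. For perceptrons the statement also holds for $\mathrm{FOIL}_1[\preceq]$, with $e=1/2$ and no renaming.*

*Proof sketch.* Lemma 3 gives distinct names to the features in a set $D$. By Lemma 1, matching the names in $\mathcal M$ with those in $\mathcal M^\pi$ defines any desired permutation $\pi$ of $D$. Two permutations are enough to describe the wires of a circuit. □

The theorem makes no assumption on how $\mathcal M$ is represented. Since a neural network can be turned into a circuit of polynomial size, three copies of any model can impersonate every network of size $\tau^{c}$, for a constant $c>0$ and large $\tau$. Row (a) also applies to the original single-model language of [5], on the mixture in which two extra features select one of the three copies.

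The same parameter gives an upper bound. Given several models, call the classes of features that are twins in all of them *cells*, and put

$$\nu=\prod_{\text{cells }T}(|T|+1).$$

If each of $\ell$ models has at most $\tau$ types, then $n+1\le\nu\le(n+1)^{\tau^\ell}$.

**Theorem 2.** *Every fixed $\mathrm{FOIL}^*$ query can be evaluated in time $\nu^{O(1)}$, given the cells and black-box access to the models.*

Let $\mathrm{sat}(m)$ be the least size of a circuit deciding satisfiability of 3-CNFs with at most $m$ clauses. We use two hypotheses.

- **(H)** For some $\delta>0$ and all large $m$, $\mathrm{sat}(m)\ge 2^{m^\delta}$.
- **(H⁺)** For some $\delta>0$ and all large $m$, $\mathrm{sat}(m)\ge 2^{\delta m}$.

The second is a non-uniform version of the Exponential Time Hypothesis [11]. The first is much weaker.

**Theorem 3 (Dichotomy).** *Assume (H). For every class $\mathcal C$ closed under renaming, the following are equivalent.*

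1. *Every $\mathrm{FOIL}^*$ query can be evaluated on $\mathcal C$ in quasi-polynomial time.*
2. *Every $\mathrm{FOIL}_3$ query can be evaluated on $\mathcal C$ in quasi-polynomial time.*
3. *Every $\mathrm{FOIL}_2[\preceq]$ query can be evaluated on $\mathcal C$ in quasi-polynomial time.*
4. *The models in $\mathcal C$ satisfy $\tau(\mathcal M)\le(\log|\mathcal M|)^{O(1)}$, and $\mathrm{Twin}$ can be evaluated on $\mathcal C$ in quasi-polynomial time.*

In particular, a class that supports first-order comparison of three models also supports arbitrarily nested counting over any fixed number of models.

For polynomial time we can locate the largest possible number of types.

**Theorem 4.** *Assume (H⁺), and let $\mathcal C$ be closed under renaming. If every query of every $\mathrm{FOIL}_\ell$ can be evaluated on $\mathcal C$ in polynomial time, then $\tau(\mathcal M)=O((\log|\mathcal M|)^{1+\varepsilon})$ on $\mathcal C$ for every $\varepsilon>0$. On the other hand, some class closed under renaming admits polynomial-time evaluation of all of $\mathrm{FOIL}^*$ and contains infinitely many models with $\tau(\mathcal M)=\Omega(\log|\mathcal M|)$.*

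The numbers of models in conditions 2 and 3 of Theorem 3 cannot be lowered.

**Proposition 1.** *On pair models, which have $n/2$ types, every $\mathrm{FOIL}_2$ query and every single-model $\mathrm{FOIL}^*$ query can be evaluated in polynomial time.*

## 5 Towards tractability

### 5.1 Polynomial time

Under natural closure properties, the tractable side has an explicit description. *Conditioning* fixes the value of a feature and removes it. *Merging* replaces two features by one that supplies both values.

Call a class *closed* if it is closed under renaming and the set of functions it represents is closed under these two operations. Call it *succinct* if each such function of dimension $n$ has a representation in the class of size $n^{O(1)}$. Perceptrons, $k$-CNFs for fixed $k$, and parities (with their negations) are closed and succinct.

A model is a *$q$-counter* if its features can be split into at most $q$ groups so that $\mathcal M(X)$ depends only on the following three numbers for each group $T$:

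$$\min(|X\cap T|,q),\qquad\min(|T\setminus X|,q),\qquad|X\cap T|\bmod q.$$

These are special programs over finite commutative monoids, which Szegedy [18] related to bounded communication complexity.

**Theorem 5.** *For every closed succinct class $\mathcal C$, exactly one of the following holds.*

1. *For some $q$, all models in $\mathcal C$ are $q$-counters. Evaluation of every query of $\mathrm{FOIL}^*$ or $\mathrm{FOIL}_\ell[\lhd]$ then takes polynomial time with an oracle for $\mathrm{Twin}$.*
2. *The number of types is unbounded on $\mathcal C$. For every $k$, each of $\mathrm{FOIL}_3$, $\mathrm{FOIL}_2[\preceq]$ and $\mathrm{FOIL}_1[\lhd]$ then has a query that is $\Sigma^p_k$-hard on $\mathcal C$ under polynomial-time reductions with polynomial advice.*

### 5.2 Knowledge compilation

One remedy suggested in [5] is to spend a great deal of time preprocessing the models, so that later questions become cheap. Our lower bounds survive unlimited preprocessing.

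Fix a query and a tuple of models. Their *answer function* maps the parameters to the truth value of the query. Each component of a parameter is encoded by two bits, "is 1" and "is 0", and invalid encodings are rejected. A decision diagram is *free* (an FBDD) if no path tests a variable twice. It is *ordered* (an OBDD) if in addition all paths respect one order of the variables.

**Theorem 6.** *Let $\mathcal C$ be any set of Boolean functions closed under renaming, and let $n$ denote dimension. The following are equivalent.*

1. *$\tau(\mathcal M)\le(\log n)^{O(1)}$ on $\mathcal C$.*
2. *For every $\mathrm{FOIL}^*$ query, the answer functions on $\mathcal C$ have OBDDs of size quasi-polynomial in $n$.*
3. *For every $\mathrm{FOIL}_3$ query, the answer functions on $\mathcal C$ have FBDDs of size quasi-polynomial in $n$.*

*Under (H), the equivalence remains true when FBDDs are replaced by arbitrary circuits.*

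## 6 Future work

**One model without order.** We have not classified $\mathrm{FOIL}_1$. Its tractable side is larger, as Proposition 1 and [1] show. A graph can be viewed as the model that accepts its edges, so such a classification would include one for MSO on graphs.

**Models with shared structure.** Our lower bounds choose the compared models freely from the class. It remains to understand tuples that are promised to fit together, such as decision diagrams with a common variable order.

**Sharper bounds.** We do not know whether a fixed number of copies can simulate circuits of size linear in $\tau$. An exact criterion for polynomial time, without the closure properties of Theorem 5, is also open.

## Broader Impact

These results limit what a general-purpose auditing tool can guarantee. Our hard queries are built for the proofs, and they do not show that any particular fairness or explanation query is infeasible. They do suggest that efficient tools will have to restrict the language, since restricting the class of models leaves very little room.

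## Appendix

### A. Signatures

*Proof of Lemma 1.* For $Z\subseteq V\setminus K$, the permutation $\pi$ maps $(Z\cup(C\cap K))\triangle i$ to $(Z\cup(\pi C\cap K))\triangle\pi i$. This gives the first identity. For the second, use the formula that defines $\beta$: the permutation fixes $Z$ and $r$, and maps the subsets of $K-i$ bijectively to those of $K-\pi i$. □

*Proof of Lemma 2.* Call $l\in K$ *lonely for $(K,C)$* if there is no $r\notin K$ such that $l$ and $r$ are twins in $\mathcal M|_{K+r,C}$. Equivalently, $\beta_K(l)$ contains no pair whose first component is $C\setminus K$.

**Claim 1.** *For all $L,C\subseteq V$, at most $2a$ features $l\notin L$ are lonely for $(L+l,C)$.*

Group the features $l\notin L$ according to whether $l\in C$ and according to the signature

$$\alpha_{V\setminus L,\,C}(l)=\big\{Y\subseteq L:\ \mathcal M\big((Y\cup(C\setminus L))\triangle l\big)=1\big\}.$$

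There are at most $2a$ groups. Suppose that $l\ne r$ lie in the same group. Given $Y\subseteq L$, put $X=Y\cup(C\setminus L)$ and $W=X\setminus\{l,r\}$. The set $X$ contains both of $l,r$ or neither, so

$$\{X\triangle l,\ X\triangle r\}=\{W+l,\ W+r\}.$$

Equality of the signatures gives $\mathcal M(W+l)=\mathcal M(W+r)$. As this holds for every $Y\subseteq L$, the features $l$ and $r$ are twins in $\mathcal M|_{L+l+r,C}$. A lonely feature is therefore alone in its group, which proves the claim.

Let $R$ contain one feature of each type. For distinct $i,j\in R$, fix a set $C_{ij}$ containing neither of them, with $\mathcal M(C_{ij}+i)\ne\mathcal M(C_{ij}+j)$. These sets are chosen before $K$.

**Claim 2.** *If $i,j,l$ are distinct elements of $K\subseteq R$ and $\beta_K(i)=\beta_K(j)=\beta_K(l)$, then $l$ is lonely for $(K,C_{ij})$.*

Write $C=C_{ij}$. If $l$ is not lonely, some pair $(C\setminus K,r)$ belongs to $\beta_K(l)$, and hence to $\beta_K(i)$ and $\beta_K(j)$. Then both $i$ and $j$ are twins of $r$ in $\mathcal M|_{K+r,C}$, so they are twins of each other there. Applying this to the set $C\cap(K+r)$ gives $\mathcal M(C+i)=\mathcal M(C+j)$, a contradiction. This proves the claim.

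Now let $x_1,\dots,x_k$ be a uniformly random sequence of distinct elements of $R$, and let $K=\{x_1,\dots,x_k\}$. Condition on $x_1,\dots,x_{k-1}$. This fixes $L=\{x_1,\dots,x_{k-1}\}$ and $C=C_{x_1x_2}$, and leaves $x_k$ uniform among $\tau-k+1$ features.

By Claim 2, $\beta_K$ can be constant on $\{x_1,x_2,x_k\}$ only if $x_k$ is lonely for $(L+x_k,C)$. By Claim 1, this has probability at most $2a/(\tau-k+1)$.

Given $K$, the set $\{x_1,x_2,x_k\}$ is a uniformly random three-element subset of $K$. So the expected fraction of triples on which $\beta_K$ is constant obeys the same bound, and some $K$ attains it. □

*Proof of Lemma 3.* If $a\ge m$, a flip signature works. Otherwise apply Lemma 2 with $k=3m$. We have

$$\tau-k+1\ \ge\ 9m^3-3m+1\ \ge\ m(3m-1)(3m-2)\ =\ 2\binom{3m}{3},$$

so $\beta_K$ is constant on at most $a<m$ triples.

Suppose that $\beta_K$ takes $v$ values, on sets of sizes $s_1,\dots,s_v$. Since $\binom s3\ge s-2$ for every $s\geq1$, the number of these triples is at least $\sum_t(s_t-2)=3m-2v$. Hence $v\ge m$, and we let $D$ consist of $m$ features with distinct signatures. □

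### B. Universality

We first record two encodings of circuits, both of a familiar kind.

**Lemma 4.** *There are fixed formulas $U_1$ and $U_2$, with set parameters, such that the following holds for every circuit $N$ of size $s$.*

1. *$U_1$ is an MSO formula over two linear orders. It simulates $N$ on some set of at most $5s$ elements with two suitable orders.*
2. *$U_2$ is an MSO formula over one linear order with comparison of cardinalities. It simulates $N$ on every linearly ordered set with at least $7s^2$ elements.*

*Proof.* Identify the nodes of $N$ with elements. Take as parameters the inputs $I$, the gates $G$ and the output $o$. Once the relation $\mathrm{Wire}(u,v)$, meaning that $u$ feeds $v$, is definable, we can use

$$\exists T\,\Big(T\cap I=X\ \wedge\ o\in T\ \wedge\ \forall v\in G\,\big(v\in T\leftrightarrow\exists u\,(\mathrm{Wire}(u,v)\wedge u\notin T)\big)\Big).$$

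By induction along the circuit, the nodes in such a set $T$ are exactly those with value 1. It remains to define the wires, of which there are at most $2s$.

(1) For each wire $w=(u,v)$, add an element $w^-$ *owned* by $u$ and an element $w^+$ owned by $v$. In the first order, follow each node immediately by the elements it owns. The owner of an element is then the last node before it. In the second order, place each $w^+$ immediately after $w^-$. Take the set of all $w^-$ as a parameter. Then $\mathrm{Wire}(u,v)$ says that some element of this set is owned by $u$ and its successor in the second order is owned by $v$.

(2) Let the first $s$ elements be the nodes, numbered $1,\dots,s$. For each wire $(u,v)$, append a block consisting of a separator, $u$ elements marked $P$, and $v$ elements marked $Q$. This uses at most $s+2s(2s+1)\le7s^2$ elements, and any others stay unmarked. The separators and marks are parameters. Then $\mathrm{Wire}(u,v)$ says that $u,v$ are nodes and some block has $|\{x:x\le u\}|$ elements in $P$ and $|\{x:x\le v\}|$ elements in $Q$. □

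*Proof of Theorem 1.* When a construction has finitely many alternatives, we combine them into one query by adding parameters whose emptiness selects the alternative.

Take $D,K,C$ from Lemma 3. We may shrink $D$ to any smaller size. Let $\pi$ be a permutation that moves only elements of $D$. The *name* of $j\in D$ in $\mathcal M^\pi$ is $\alpha^{\mathcal M^\pi}_{K,\pi C}(j)$ or $\beta^{\mathcal M^\pi}_K(j)$, according to the case of Lemma 3 that applies. By Lemma 1 and injectivity, for $i,j\in D$,

$$j=\pi(i)\iff\text{the name of }i\text{ in }\mathcal M\text{ equals the name of }j\text{ in }\mathcal M^\pi.\tag{1}$$

The right side is a fixed formula over $(\mathcal M,\mathcal M^\pi)$ with parameters $K$, $C$ and $\pi C$.

Given any linear order $d_1<\dots<d_m$ on $D$, let $\pi$ be the cycle $(d_1\ \cdots\ d_m)$. Then $i\le j$ holds exactly when $j$ belongs to every subset of $D$ that contains $i$ and is closed under $h\mapsto\pi(h)$ for $h\ne d_m$. So each additional copy of $\mathcal M$ defines one arbitrary linear order on $D$.

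**Row (a).** Two additional copies define the two orders of Lemma 4(1). We need $\tau\ge9(5s)^3$, which holds when $s\le\tau^{1/3}/11$.

**Row (b).** One additional copy defines the order for Lemma 4(2). We need $\tau\ge9(7s^2)^3$, which holds when $s\le\tau^{1/6}/4$.

**Row (c).** Order sets of features by declaring $Z<Z'$ if the $\lhd$-least element of their symmetric difference lies in $Z'$. Order pairs $(Z,r)$ lexicographically. Order signatures by the same rule as sets, using the least element of their symmetric difference. All of these are definable linear orders.

Comparing names thus defines a linear order $<_{\mathcal M}$ on $D$. By Lemma 1, the same formula over $\mathcal M^\pi$, with $\pi C$ in place of $C$, defines the image of $<_{\mathcal M}$ under $\pi$. This image can be any linear order on $D$. Identify the set of Lemma 4(1) with $D$ so that its first order becomes $\lhd$, and choose $\pi$ to produce the second. The size bound is that of row (a).

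**Row (d).** By choosing $\gamma$ small, we may assume that $\tau$ is large in terms of $\varepsilon$. If $a\ge\tau^{1-\varepsilon}$, a flip signature is injective on that many features, and we proceed as in row (a).

Otherwise apply Lemma 2 with $k=\lceil\tau/2\rceil$. We obtain a set $K$ such that $\beta_K$ is constant on at most a fraction $4\tau^{-\varepsilon}$ of the triples. Let $b$ be the largest number of features in $K$ with a common swap signature. If $b\ge3$, then

$$\Big(\frac{b-2}{k}\Big)^3\le\binom b3\Big/\binom k3\le4\tau^{-\varepsilon}.$$

In all cases, therefore, $b/k\le4/\tau+2\tau^{-\varepsilon/3}\le\tau^{-\varepsilon/4}$.

Let $d=\lceil8/\varepsilon\rceil$, and choose independent uniform permutations $\rho_1,\dots,\rho_d$ of $K$. Name $i\in K$ by the tuple of its swap signatures in $\mathcal M^{\rho_1},\dots,\mathcal M^{\rho_d}$. By Lemma 1, the $t$-th entry is $\beta^{\mathcal M}_K(\rho_t^{-1}i)$. Two distinct features therefore get the same name with probability at most

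$$\Big(\frac{b-1}{k-1}\Big)^d\le\Big(\frac bk\Big)^d\le\tau^{-2}.$$

There are fewer than $\tau^2$ pairs, so some choice makes all names distinct.

Equation (1) now holds for $D\subseteq K$, with the tuple $(\mathcal M^{\rho_t})_t$ in place of $\mathcal M$ and $((\mathcal M^{\rho_t})^\pi)_t$ in place of $\mathcal M^\pi$. So $3d$ copies define two arbitrary orders on up to $k\ge\tau/2$ features, and Lemma 4(1) applies.

**Perceptrons.** Let $\mathcal M(X)=1$ exactly when $\sum_{i\in X}w_i\ge\theta$, and let $R$ contain one feature of each type. The formula

$$\forall Z\,\big(i,j\notin Z\wedge\mathcal M(Z+i)\rightarrow\mathcal M(Z+j)\big)$$

holds whenever $w_i\le w_j$. For distinct $i,j\in R$ it cannot hold in both directions, since they are not twins. So the weights on $R$ are distinct, and the formula defines their order. Lemma 4(2) applies when $7s^2\le\tau$. □

### C. Upper bounds

*Proof of Theorem 2.* A $j$-tuple of partial instances gives each feature a *pattern* in $\{0,1,\bot\}^j$. Its *profile* records how many features of each cell have each pattern. There are at most $\nu^{3^j}$ profiles.

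Two tuples with the same profile differ by a permutation that preserves every cell. Such a permutation is a product of transpositions of common twins, so it preserves all the models, as well as $\subseteq$ and $\preceq$. The truth of a $\mathrm{FOIL}^*$ formula therefore depends only on the profile of its arguments.

We compute a truth table, indexed by profiles, for each subformula.

- For an atom, construct one tuple with each profile and test it.
- For a Boolean connective, combine the tables.
- For a quantifier, inspect the profiles that extend the given one by one variable.
- For $\#\bar{\boldsymbol y}.\psi$, sum over the extending profiles that satisfy $\psi$. The number of tuples $\bar{\boldsymbol y}$ producing a given extension is a product of multinomial coefficients, one for each cell and each old pattern.

The number of variables is fixed, all numbers have $O(n)$ bits, and $n<\nu$. The total time is $\nu^{O(1)}$. □

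*Proof of Proposition 1.* Represent a pair model by its list of pairs. Two pair models form a graph with two edge colors and maximum degree two, so its treewidth is at most two. Encode a partial instance by two disjoint vertex sets. Both $\subseteq$ and $\mathrm{Pos}_i$ are then MSO-definable in this graph. By Courcelle's theorem [8], a fixed MSO formula can be evaluated in polynomial time on labeled graphs of bounded treewidth.

For a single model, order each pair arbitrarily. Every permutation of the ordered pairs preserves the model. Repeat the proof of Theorem 2, with profiles that count the pairs showing each of the $9^j$ possible pairs of patterns. There are at most $(n+1)^{9^j}$ such profiles. □

### D. The classification

Valiant [19] constructed circuits of size $O(s\log s)$ that compute any circuit of size $s$ when some of their inputs are set to a program, which is computable in polynomial time. We thus have circuits $W_m(p,y)$ of size at most $cm\log m$, for a constant $c$, such that every 3-CNF $\chi$ with at most $m$ clauses has an efficiently computable program $p_\chi$ with $W_m(p_\chi,y)=\chi(y)$.

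Fix a row of Theorem 1, and let

$$\psi(X)\equiv\exists Y\subseteq J\ \ U(X\cup Y).$$

Given a model $\mathcal M$ with $\tau=\tau(\mathcal M)$ large, let $m$ be the largest integer with $cm\log m\le\gamma\tau^e$. Then $m=\tau^{e-o(1)}$. Choose renamings and parameters for which $U$ simulates $W_m$, and let $J$ correspond to the inputs $y$. Now $\psi(p_\chi)$ holds exactly when $\chi$ is satisfiable. Consequently, if $X\mapsto\psi(X)$ has a circuit of size $B$ for these fixed models and parameters, then

$$\mathrm{sat}(m)\le B+m^{O(1)},\qquad\text{where }m=\tau^{e-o(1)}.\tag{2}$$

*Proof of Theorem 3.* Condition 1 clearly implies conditions 2 and 3.

Assume condition 2 or 3. Both languages contain $\mathrm{Twin}$, so it remains to bound $\tau$. Take $\psi$ from row (a) or (b), respectively. The renamings of $\mathcal M$ have representations in $\mathcal C$ of size $|\mathcal M|^{O(1)}$. Hard-wiring them and the parameters into the evaluation algorithm gives a circuit with $\log B\le(\log|\mathcal M|)^{O(1)}$. By (2) and (H), we get $m^\delta\le(\log|\mathcal M|)^{O(1)}$ whenever $\tau$ exceeds a constant. This gives condition 4.

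Assume condition 4. We find the cells with $O(n^2)$ evaluations of $\mathrm{Twin}$. For input length $N$ we have $\log\nu\le(\log N)^{O(1)}$, so Theorem 2 gives condition 1. □

*Proof of Theorem 4.* Use row (d) with $0<\varepsilon<1/2$. This time $B\le|\mathcal M|^{O(1)}$, so (2) and (H⁺) give $m=O(\log|\mathcal M|)$. Thus $\tau^{1-2\varepsilon}=O(\log|\mathcal M|)$. Since $\varepsilon$ is arbitrary, the first statement follows.

For the second, represent a model by $n$ in unary, a list of $k$ features on which it may depend, and its full truth table on those features. Twins can be recognized in polynomial time. For $\ell$ such models, the features on none of the lists lie in one cell, so $\nu\le(n+1)2^{k_1+\dots+k_\ell}$. This is polynomial in the input length, and Theorem 2 applies.

The model on $k$ features that accepts exactly the initial segments has size $O(2^k)$. It has $k$ types, because the set $\{1,\dots,i-1\}$ separates $i$ from every $j>i$. □

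### E. Closed classes

**Lemma 5.** *If $\tau$ is unbounded on a closed class, then for every $m\ge2$ the class represents a function with at least $m$ types and dimension at most $3m^2$.*

*Proof.* Take $\mathcal M$ of least dimension with $\tau(\mathcal M)\ge m$. Conditioning its last feature gives two functions with at most $m-1$ types each. Features that are twins in both are twins in $\mathcal M$. Hence $\tau(\mathcal M)\le(m-1)^2+1\le m^2$.

It remains to show that every type has at most three features. Let $R$ contain one feature of each type, and suppose that some type has three further features $x,y,z\notin R$. For distinct $i,j\in R$, take a set $C$ containing neither, with $\mathcal M(C+i)\ne\mathcal M(C+j)$. Two of $x,y,z$ are both in $C$ or both outside it. Permuting these three twins, we may assume that they are $x$ and $y$.

So $i$ and $j$ are still not twins after $x$ and $y$ are merged. The merged function has at least $m$ types and smaller dimension, a contradiction. □

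**Lemma 6.** *If $\tau\le t$ on a closed class, there is a $q$, depending only on $t$, such that every member is a $q$-counter whose groups are its types.*

*Proof.* Let $h=1+2+\dots+(t+1)$ and $q=t!\,(h+t)$. Fix a member $\mathcal M$ and a type $T$ of size $N$. For $Z\subseteq V\setminus T$, let $F(Z,y)$ be the value of $\mathcal M$ on $Z$ together with any $y$ features of $T$.

Suppose that $N\ge h+t$. Take disjoint subsets of $T$ of sizes $1,2,\dots,t+1$, and merge each into one feature. The resulting function has at most $t$ types. So two of these features, coming from subsets of sizes $g<g'$, are twins in it.

The other features that come from $T$ have total weight $N-g-g'$, where the weight of a feature is the number of original features it represents. At least $t$ of them have weight 1, and all have weight at most $t+1$. Their subset sums therefore cover every integer from $0$ to $N-g-g'$. It follows that

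$$F(Z,y+g)=F(Z,y+g')\qquad\text{for all }Z\text{ and }0\le y\le N-g-g'.$$

Thus $F(Z,\cdot)$ has period $g'-g$ on $[g,N-g]$. Here $g\le t\le q$, and $g'-g$ divides $q$.

Now let $N$ be arbitrary, and let $y\ne y'$ give the same three numbers in the definition of a $q$-counter. Both must lie in $[q,N-q]$, so $N\ge h+t$. They are congruent modulo $q$, and hence $F(Z,y)=F(Z,y')$. Applying this to one type at a time proves the lemma. □

*Proof of Theorem 5.* A $q$-counter has at most $q$ types, so the cases exclude each other. By Lemma 6 they are exhaustive.

In the first case, compute the types with the oracle. Theorem 2 then handles $\mathrm{FOIL}^*$.

For $\mathrm{FOIL}_\ell[\lhd]$, take $q$ from Lemma 6. Evaluate each model on one instance for each vector of counts over its types. This takes polynomial time and yields the table that describes the model as a $q$-counter. Form the word whose $i$-th letter lists the types of feature $i$ and its values in the parameters.

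Counting up to $q$ and modulo $q$ is MSO-definable on words. The query therefore becomes one of finitely many MSO sentences, selected by the tables. Each such sentence defines a regular language [7], so it can be evaluated in linear time.

In the second case, take a $\Sigma^p_k$-complete language. At each input length, membership is expressed by $k$ alternating blocks of quantifiers applied to a circuit $N$ of polynomial size. Use the query

$$\exists Y_1\subseteq J_1\ \forall Y_2\subseteq J_2\cdots\ U(X\cup Y_1\cup\dots\cup Y_k),$$

where $U$ comes from row (a), (b) or (c).

By Lemma 5 and succinctness, $\mathcal C$ contains a model of polynomial size with enough types for $U$ to simulate $N$. The advice consists of the required renamings, the parameters, and the placement of the inputs of $N$. The reduction writes its input into $X$. □

### F. Knowledge compilation

*Proof of Theorem 6.* Assume condition 1, and let the query have $j$ free variables. Read the parameters feature by feature, storing the profile of the part read so far. By the proof of Theorem 2, the final profile determines the answer. This gives an OBDD of size $O(n\,\nu^{3^j})$, which is quasi-polynomial in $n$. So condition 2 holds. It implies condition 3, for FBDDs and for circuits.

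Assume condition 3. The function that recognizes $m\times m$ permutation matrices has circuits of size $O(m^3)$, and every FBDD for it has size $2^{\Omega(m)}$ [12]. By Theorem 1(a), the query $U$ simulates it on three renamings of $\mathcal M$ for some $m=\Omega(\tau^{1/9})$, provided that $\tau$ exceeds a constant.

This function is then obtained from an answer function of $U$ by fixing variables, which does not increase FBDD size. Hence $m\le(\log n)^{O(1)}$, and condition 1 follows.

Finally, assume (H) and the version of condition 3 for circuits. Inequality (2) for row (a) then holds with $\log B\le(\log n)^{O(1)}$, and we again obtain $\tau\le(\log n)^{O(1)}$. □
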